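\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\der}{\,\mathrm{d}}

\title{\Large\bf A gradient H\"older exponent independent of ellipticity\\ for time-modulated Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study stochastic control problems in which the available volatilities are modulated in time in an arbitrary measurable way. The Bellman operator $F(D^2u,t)$ is convex, uniformly elliptic and independent of $x$. It has no modulus of continuity in $t$, so the Evans--Krylov theorem does not apply. We prove an interior $C^{1,\alpha}$ estimate in space for solutions of $|u_t-F(D^2u,t)|\le K$ in dimension $d$, with $\alpha=1/(500d^2)$. The exponent, unlike the constant, does not depend on the ellipticity. For $d\ge3$, no exponent with this property exceeds $1/(d-1)$. We apply the estimate to a mixed singular/switching control problem on $\R^d$ with terminal cost, bounded transition rates, and a controlled volatility that does not depend on the position.
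\end{abstract}

\section{Introduction and main results}

This paper asks how smooth a value function must be when the environment of the controlled diffusion changes arbitrarily fast. Kelbert and Moreno-Franco \cite{KM} consider a diffusion modulated by a finite Markov chain. A singular control acts on the diffusion, and a switching control replaces the generator of the chain. They obtain local bounds for the second derivatives of the value function. In their model the modulation enters through a bounded zero order term, and neither control selects the volatility directly. We keep both controls, and we also let the controller choose the volatility from a menu that is an arbitrary measurable function of time. The menu may, for instance, be read off a trajectory, known in advance, of a second environment with unbounded jump rates.

One may think of a firm that chooses among contracts whose risks and prices follow an irregular schedule. The gradient of the value function is then the marginal cost of its reserves. This is the quantity that the firm compares with the price of an intervention.

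For linear equations, measurable dependence on time does not affect spatial Schauder estimates \cite{Br}. For Bellman equations, the Evans--Krylov theorem \cite{Ev,Kr} requires regularity of the operator in time. Tian and Wang \cite{TW} allow an inhomogeneous term that is measurable in time. Dong, Krylov and Li \cite{DKL} prove Sobolev estimates for coefficients of vanishing mean oscillation in $(t,x)$, and they describe the case of operators that are only measurable in $t$ as ``an extremely challenging problem''. In that case Bernstein's method applies to pure second derivatives \cite{Ko}, and $C^{1,\alpha}$ estimates are available \cite{Kr1,Kr2}. The latter do not use convexity, and their exponent comes from the Krylov--Safonov theorem and depends on the ellipticity. Without convexity this dependence cannot be avoided, even for stationary equations in $\R^5$ \cite{NV}. We show that convexity removes it.

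\subsection{Model formulation}

Fix $T,\Lambda,g>0$ and finite sets $\mathbb I$, $\mathbb M$, $\mathbb A$. For $\ell\in\mathbb M$, let $Q_\ell$ be a generator matrix on $\mathbb I$ whose entries are bounded by $\Lambda$ in absolute value. Let $W$ be a $d$-dimensional Brownian motion, and take an independent Poisson clock of rate $\Lambda$ with independent uniform marks.

A control that starts at time $t$ is adapted to the noise observed after $t$, and it has three parts:
\begin{itemize}
\item a singular control $(n,\zeta)$, where $|n|=1$ and $\zeta$ is non-decreasing and c\`adl\`ag with $\zeta_{t-}=0$;
\item a switching control, which is a c\`adl\`ag $\mathbb M$-valued process $J$ with $J_{t-}=\ell$;
\item a predictable $\mathbb A$-valued process $\pi$, which selects the volatility.
\end{itemize}
The chain $I$ starts at $\iota\in\mathbb I$. When the clock rings at time $s$, the mark is used to move $I$ according to the stochastic matrix $\mathrm{Id}+Q_{J_{s-}}/\Lambda$. The position is
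\[
X_s=x+\int_t^s\sigma(r,\pi_r,I_r)\der W_r-\int_{[t,s]}n_r\der\zeta_r,
\]
and the value function is
\begin{multline}\label{value}
V_{\ell,\iota}(t,x)=\inf\E\Big[\int_t^T\big[h(s,X_s,I_s)+k(s,\pi_s,I_s)\big]\der s\\
+g\,\zeta_T+\sum_{t\le s\le T}\vartheta_{J_{s-},J_s}+f(X_T,I_T)\Big].
\end{multline}
Changes of $\pi$ are free, as in the limit of vanishing switching costs \cite{EF}. Put $a=\frac12\sigma\sigma^{\mathsf T}$. We shall see that pushes and switches can be postponed at a cost proportional to the delay. This leads, for $u(x,t)=-V_{\ell,\iota}(T-t,x)$, to the Hamilton--Jacobi--Bellman (HJB) inequality
\begin{equation}\label{hjb}
|u_t-F(D^2u,t)|\le K,
\end{equation}
where
\begin{equation}\label{Fcontrol}
F(M,t)=\max_{\pi\in\mathbb A}\big\{\tr[a(T-t,\pi,\iota)M]-k(T-t,\pi,\iota)\big\}.
\end{equation}

\subsection{Assumptions and main results}

We study \eqref{hjb} for general convex operators. Let $\mathcal S(d)$ be the space of symmetric $d\times d$ matrices, let $\mathcal Q_r=B_r\times(-r^2,0]$, and fix $\theta\in(0,1]$. Throughout,
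\[
\alpha_d=\frac1{500\,d^2}.
\]

\subsubsection*{Assumptions}
\begin{itemize}
\item[(H1)] $F(M,t)$ is Borel in $t$ and convex in $M\in\mathcal S(d)$. Moreover $F(0,t)=0$ and
\[
\theta\tr M'\le F(M+M',t)-F(M,t)\le\theta^{-1}\tr M'\qquad\text{for } M'\ge0 .
\]
\item[(H2)] $\sigma$ is Borel and $\theta\,\mathrm{Id}\le a\le\theta^{-1}\mathrm{Id}$. The cost $k\ge0$ is integrable in time, and $\min_\pi k(t,\pi,\iota)=0$.
\item[(H3)] $h$ and $f$ are Borel, take values in $[0,\Lambda]$, and are uniformly Lipschitz in $x$. The costs $\vartheta_{\ell,\ell'}\ge0$ satisfy the triangle inequality, and $\vartheta_{\ell,\ell}=0$.
\end{itemize}

We say that $u\in C(\overline{\mathcal Q_R})$ is a \emph{solution} of \eqref{hjb} in either of the following cases.
\begin{itemize}
\item[(a)] $F$ is continuous away from finitely many times, and \eqref{hjb} holds in the viscosity sense between those times.
\item[(b)] $F$ is only Borel in $t$, $u\in W^{1,2}_{d+1}(\mathcal Q_R)$, and \eqref{hjb} holds almost everywhere.
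\end{itemize}

Under (H1), our main result is the following.

\begin{teor}\label{main}
Every solution $u$ of \eqref{hjb} in $\mathcal Q_1$ satisfies
\begin{equation}\label{est}
\sup_{-1/4\le t\le0}\|u(\cdot,t)\|_{C^{1,\alpha_d}(B_{1/2})}\le C\big(\|u\|_{L^\infty(\mathcal Q_1)}+K\big),
\end{equation}
where $C$ depends only on $d$ and $\theta$.
\end{teor}

Under (H2) and (H3), it has this consequence for the control problem.

\begin{teor}\label{control}
The value function \eqref{value} is differentiable in $x$ for $t<T$, and
\[
|DV_{\ell,\iota}(t,x)-DV_{\ell,\iota}(t,y)|\le C\,(T-t)^{-(1+\alpha_d)/2}\,|x-y|^{\alpha_d}\qquad\text{for }x,y\in\R^d,
\]
where $C$ depends only on $d,\theta,\Lambda,T$.
\end{teor}

In the class (H1), an exponent that is independent of $\theta$ must tend to zero as $d$ grows. In particular, \eqref{est} cannot be improved to a bound on $D^2u$ when $d\geq3$.

\begin{prop}\label{upper}
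Let $d\ge3$ and $1/(d-1)<\alpha\le1$. There are $\theta>0$, operators $F_j$ that satisfy {\rm(H1)} and are piecewise constant in time, and solutions $u_j$ of $u_t=F_j(D^2u,t)$ in $\mathcal Q_1$, such that $|u_j|\le1$ and $\|u_j(\cdot,0)\|_{C^{1,\alpha}(B_{1/2})}\to\infty$.
\end{prop}

\begin{rem}
For $d\ge3$, the supremum of the exponents that are valid for every $\theta$ therefore lies between $1/(500d^2)$ and $1/(d-1)$. We do not determine its value. Some ellipticity is needed even for $C^1$ regularity, since $x_1^2x_2/2+t\,x_2^+$ solves $u_t=(u_{x_1x_1})^+$ for $t>0$. We make no claim for coefficients that depend on $x$, nor of uniformity in the rates of the chain $I$.
\end{rem}

The central step is a Liouville theorem. A blow-up limit of the operators exists only after integration in time, so we state it in terms of comparison with paraboloids. Let $\Phi:\mathcal S(d)\times(-\infty,0]\to\R$ be continuous, and write $\Phi_{t,s}(M)=\Phi(M,s)-\Phi(M,t)$. Assume that, for $t\le s$, $M\ge0$ and $\lambda\ge1$,
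\begin{equation}\label{Phi}
\Phi_{t,s}(\lambda M)\ge\lambda\Phi_{t,s}(M),\qquad
\theta(s-t)\tr M\le\Phi_{t,s}(M)\le\theta^{-1}(s-t)\tr M .
\end{equation}
Under (H1), the function $\Phi(M,t)=\int_0^tF(M,s)\der s$ has these properties.

A continuous function $u$ on $\R^d\times(-\infty,0]$ is a \emph{$\Phi$-solution} if the following holds for every polynomial $P$ of degree at most two, every bounded open set $E$, and all $t<s\le0$. The maximum and the minimum of $u-P-\Phi(D^2P,\cdot)$ over $\overline E\times[t,s]$ are attained on the parabolic boundary.

\begin{prop}\label{liou}
Let $u$ be a $\Phi$-solution that is convex in $x$ and non-decreasing in $t$. If $u(x,0)\le C(1+|x|^{1+\alpha_d})$, then $u$ is an affine function of $x$ alone.
\end{prop}

A convex function of almost linear growth looks like a cone at some scale, and the vertex of a cone rises faster than its sides. The difficulty is that the shape of the cone and the directions of diffusion can both change with time. We compare the determinant of the covariance of a measure on the slopes of $u$ with the mean of the Legendre transform. An extremal measure for this comparison supplies an upper and a lower paraboloid with \emph{proportional} Hessians. Their speeds can then be compared by convexity alone, without using $\theta$.

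Several ingredients are classical. The optimality condition for the measure is that of John's ellipsoid \cite{Jo} and of the Kiefer--Wolfowitz theorem \cite{KW}. Excluding cones by an affine invariant argument is an idea from Caffarelli's theory of the Monge--Amp\`ere equation \cite{Ca}. The passage from a Liouville theorem to an estimate follows Simon \cite{Si}.

We use the following standard facts for operators that satisfy (H1); see \cite{CIL,IS,Kr,Li}.
\begin{itemize}
\item[(F1)] For continuous $F$, viscosity solutions are stable under locally uniform limits and obey the comparison principle. Comparison holds on bounded cylinders, and on $\R^d$ for functions of polynomial growth. In the latter class the Cauchy problem is solvable.
\item[(F2)] For smooth $F$, a bounded smooth right-hand side and continuous boundary data, the Dirichlet problem in $\mathcal Q_R$ has a solution in $C^\infty(\mathcal Q_R)\cap C(\overline{\mathcal Q_R})$. Its modulus of continuity on $\mathcal Q_{R/2}$ depends only on $d,\theta,R$ and the sup norms of the data. On $\overline{\mathcal Q_R}$ it also depends on the modulus of the boundary data.
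\item[(F3)] Let $\mathcal L=\partial_t-a_{ij}\partial_{ij}$ be uniformly parabolic with bounded measurable coefficients. If $w\in W^{1,2}_{d+1,\mathrm{loc}}(\mathcal Q_1)\cap C(\overline{\mathcal Q_1})$ vanishes on the parabolic boundary, then $\|w\|_\infty\le C\|\mathcal Lw\|_{L^{d+1}}$. The constant depends only on $d$ and the ellipticity.
\end{itemize}

Section \ref{S2} proves Proposition \ref{liou}. Sections \ref{S3} and \ref{S4} prove Theorems \ref{main} and \ref{control}, and Section \ref{S5} proves Proposition \ref{upper}. Two auxiliary lemmas are proved in the appendix.

\section{A Liouville theorem for convex ancient solutions}\label{S2}

Let $u$ be as in Proposition \ref{liou}, normalized by $u(0,0)=0$. Define
\[
u_t^*(p)=\sup_x\{\langle p,x\rangle-u(x,t)\},\qquad b(t)=-u(0,t)=\min u^*_t,\qquad q=1+1/\alpha_d .
\]
In this section subscripts denote times. The functions $u_t^*$ are convex and lower semicontinuous, and they may take the value $+\infty$. By the hypotheses,
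\begin{equation}\label{growth}
u_t^*\ge u_s^*\ge0\quad\text{for }t\le s,\qquad u_0^*(p)\ge c|p|^q-C\quad\text{for some }c,C>0.
\end{equation}

\begin{lema}\label{dual}
Let $t\le s\le0$.
\begin{itemize}
\item[\rm(i)] If $\Pi\le u^*_t$ is a quadratic polynomial with Hessian $M^{-1}>0$, then $u_s^*\ge\Pi-\Phi_{t,s}(M)$.
\item[\rm(ii)] There is $C_0$, independent of $t$ and $s$, such that for all $\varepsilon\in(0,1)$,
\[
(1-\varepsilon)u_t^*\le u_s^*+C_0\varepsilon+\frac{d(s-t)}{\theta\varepsilon}.
\]
\end{itemize}
\end{lema}

\begin{proof}
(i) The Legendre transform $P$ of $\Pi$ has Hessian $M$, and $P\ge u(\cdot,t)$. For large $|x|$ we also have $u(x,r)\le u(x,0)\le P(x)$ for all $r$. Comparison on large balls gives $u(\cdot,s)\le P+\Phi_{t,s}(M)$. Now take Legendre transforms.

(ii) Choose $C_0\geq0$ with $|p|^2/2-C_0\le u_0^*$. For an affine function $l\le u_t^*$, apply (i) to $\Pi=(1-\varepsilon)l+\varepsilon(|p|^2/2-C_0)$. Then use \eqref{Phi} and take the supremum over $l$.
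\end{proof}

By (ii), the convex set $\mathcal D=\{u_t^*<\infty\}$ does not depend on $t$.

\begin{lema}\label{key}
The set $\mathcal D$ has empty interior.
\end{lema}

\begin{proof}[Proof of Proposition \ref{liou}]
Suppose that the affine hull of $\mathcal D$ has dimension $d'\ge1$. After subtracting a linear function from $u$ and rotating, this hull is $\R^{d'}\times\{0\}$. Then $u(x',x'',t)$ does not depend on $x''$.

As a function of $(x',t)$, it is a $\Phi'$-solution, where $\Phi'(M,t)=\Phi(M\oplus0,t)$. To see this, test with $P(x')\pm\varepsilon|x''|^2$ on $E\times B_R$, let $R\to\infty$, and then let $\varepsilon\to0$. Since $\alpha_d\le\alpha_{d'}$, this contradicts Lemma \ref{key} in dimension $d'$.

Hence $\mathcal D=\{p_0\}$ and $u=\langle p_0,x\rangle-b(t)$. Apply Lemma \ref{dual}(i) to $\Pi=b(t)+|p-p_0|^2/\varepsilon$ and let $\varepsilon\to0$. This gives $b(0)\ge b(t)$, so $b$ is constant.
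\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Suppose that $\mathcal D$ has an interior point. Put $\beta=q/(2d)$, so that $\beta>250d$.

\medskip\noindent\emph{Step 1. An almost extremal time and scale.}
Let $\mathcal P$ be the set of probability measures $\mu$ on $\R^d$ with $\int u^*_0\der\mu<\infty$. By Lemma \ref{dual}(ii), every $u_t^*$ is integrable for such $\mu$. Let $\Sigma_\mu$ be the covariance matrix of $\mu$, and define
\[
\mathcal J_t(\mu)=1+\int u_t^*\der\mu-\frac{b(t)}2,\qquad
\Theta=\sup_{t\le0,\ \mu\in\mathcal P}\frac{(\det\Sigma_\mu)^\beta}{\mathcal J_t(\mu)} .
\]
Since $b(t)=\min u_t^*$, we have $\mathcal J_t(\mu)\ge1+\frac12\int u_t^*\der\mu$. By \eqref{growth},
\begin{equation}\label{moment}
(\det\Sigma_\mu)^\beta\le\Big(\int|p|^2\der\mu\Big)^{q/2}\le\int|p|^q\der\mu\le C\mathcal J_t(\mu).
\end{equation}
Thus $\Theta<\infty$. Also $\Theta>0$, because $\mathcal D$ contains the vertices of a non-degenerate simplex.

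Choose $(t_0,\nu_0)$ at which the quotient is at least $e^{-1/10}\Theta$, and put $\eta=\mathcal J_{t_0}(\nu_0)$. For $t\le t_0$ define
\[
\mathcal E_t(\mu)=\beta\eta\log\det\Sigma_\mu-\int u_t^*\der\mu,\qquad \mathcal G(t)=\sup_{\mu\in\mathcal P}\mathcal E_t(\mu).
\]
The definitions of $\Theta$ and $\nu_0$ give
\begin{align*}
\mathcal E_t(\mu)&\le\eta\log\big(\Theta\mathcal J_t(\mu)\big)-\mathcal J_t(\mu)+1-b(t)/2,\\
\mathcal G(t_0)&\ge\eta\log(\Theta\eta)-\tfrac{11}{10}\eta+1-b(t_0)/2 .
\end{align*}
In particular $\mathcal G$ is finite, and it is non-decreasing by \eqref{growth}. Write $y=\mathcal J_t(\mu)/\eta$. Subtracting the two inequalities, we obtain
\begin{equation}\label{deficit}
y-\log y+\frac{b(t)-b(t_0)}{2\eta}\le\frac{11}{10}+\frac{\mathcal G(t_0)-\mathcal E_t(\mu)}{\eta}.
\end{equation}
Note that $b(t)\ge b(t_0)$.

\medskip\noindent\emph{Step 2. Optimal measures and the upper paraboloid.}
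By \eqref{deficit} and \eqref{moment}, a maximizing sequence for $\mathcal G(t)$ has bounded moments of order $q>2$. Along a subsequence the measures converge weakly and their covariances converge. By lower semicontinuity of $u_t^*$, the limit $\mu_t$ is a maximizer.

By \eqref{deficit} again, $\int u_s^*\der\mu_s$ is locally bounded in $s$. Use $\mu_s$ as a competitor at a nearby time $t<s$, and apply Lemma \ref{dual}(ii) with $\varepsilon=\sqrt{s-t}$. Locally this gives $0\le \mathcal G(s)-\mathcal G(t)\le C\sqrt{s-t}$. Hence $\mathcal G$ is continuous.

Let $\bar p$ and $\Sigma>0$ be the mean and the covariance of $\mu_t$. For $p\in\mathcal D$, the measure $(1-\varepsilon)\mu_t+\varepsilon\delta_p$ has covariance
\[
(1-\varepsilon)\Sigma+\varepsilon(1-\varepsilon)(p-\bar p)\otimes(p-\bar p).
\]
Differentiating $\mathcal E_t$ at $\varepsilon=0$ gives
\begin{equation}\label{KW}
u_t^*(p)\ge\Pi(p):=\int u_t^*\der\mu_t+\beta\eta\big(\langle\Sigma^{-1}(p-\bar p),p-\bar p\rangle-d\big).
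\end{equation}
This is trivially true outside $\mathcal D$. Both sides have the same integral against $\mu_t$, so equality holds $\mu_t$-almost everywhere.

The Hessian of $\Pi$ is $M_t^{-1}$, where $M_t=\Sigma/(2\beta\eta)$. For $\nu\in\mathcal P$ we have $\tr(\Sigma^{-1}\Sigma_\nu)-d\ge\log\det\Sigma_\nu-\log\det\Sigma$, and therefore
\[
\beta\eta\log\det\Sigma_\nu-\int\Pi\der\nu\le \mathcal G(t).
\]
Together with Lemma \ref{dual}(i), this yields
\begin{equation}\label{speed}
\mathcal G(t_0)\le \mathcal G(t)+\Phi_{t,t_0}(M_t).
\end{equation}

\medskip\noindent\emph{Step 3. Choice of an earlier time.}
There is $t<t_0$ such that
\begin{equation}\label{choice}
\mathcal G(t)\ge \mathcal G(t_0)-\eta\qquad\text{and}\qquad\Phi_{t,t_0}(M_t)\ge\eta .
\end{equation}
If $\mathcal G(t)=\mathcal G(t_0)-\eta$ for some $t$, this follows from \eqref{speed}. Otherwise, by continuity, $\mathcal G(t)>\mathcal G(t_0)-\eta$ for all $t\le t_0$. Since $u_t^*\ge0$, the determinant of $M_t$ is then bounded away from zero, and so is its trace. By \eqref{Phi}, every sufficiently negative $t$ satisfies \eqref{choice}.

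Fix such a time $t$, and write $\mu=\mu_t$, $M=M_t$ and $\mathcal J=\mathcal J_t(\mu)$. The right-hand side of \eqref{deficit} is at most $2.1$. Since $4-\log4>2.1$, we have $y<4$. Since $4.2+2\log4<7$, we conclude that
\begin{equation}\label{slow}
\mathcal J<4\eta,\qquad b(t)-b(t_0)+2\mathcal J<7\eta .
\end{equation}

\medskip\noindent\emph{Step 4. A cone below $u(\cdot,t)$.}
Put $w=u_t^*-b(t)\ge0$, so that $\int w\der\mu\le\mathcal J$. Let $\|x\|=\langle\Sigma x,x\rangle^{1/2}$. For $x\ne0$ set $\xi(p)=\langle p-\bar p,x\rangle/\|x\|$. Under $\mu$, the variable $\xi$ has mean zero and variance one.

By the Cauchy--Schwarz inequality and equality in \eqref{KW}, we have $\xi^2\le d+w/(\beta\eta)$ almost everywhere. Treating $|\xi|\le\sqrt d$ and $|\xi|>\sqrt d$ separately, we get $\xi^2\le\sqrt d\,|\xi|+w/(\beta\eta)$. Integration and \eqref{slow} give
\[
\int\xi^+\der\mu=\frac12\int|\xi|\der\mu\ge c_*:=\frac{1-4/\beta}{2\sqrt d}.
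\]
Because $\beta>250d$, we have $\beta c_*^2>49$.

By the definition of $u_t^*$,
\[
u(x,t)-u(0,t)-\langle\bar p,x\rangle\ge\|x\|\,\xi(p)-w(p)\qquad\text{for all }p.
\]
Integrate this against the probability measure $\big(\mathbf 1_{\{\xi>0\}}+\mu(\xi\le0)\big)\mu$, whose density with respect to $\mu$ is at most $2$. We obtain
\begin{equation}\label{cone}
u(x,t)\ge u(0,t)+\langle\bar p,x\rangle+c_*\|x\|-2\mathcal J\qquad\text{for all }x.
\end{equation}

\medskip\noindent\emph{Step 5. The lower paraboloid.}
Let
\[
P(x)=u(0,t)+\langle\bar p,x\rangle-2\mathcal J+\frac{7\|x\|^2}{4\beta\eta},\qquad
E=\Big\{\|x\|<\frac{2\beta\eta c_*}7\Big\}.
\]
Then $D^2P=7M$. By \eqref{cone}, $u(x,t)-P(x)\ge c_*\|x\|/2$ on $\overline E$. On $\partial E$ this lower bound equals $\beta\eta c_*^2/7$, which exceeds $7\eta$.

By \eqref{Phi} and \eqref{choice}, there is $t_1\in(t,t_0]$ with $\Phi_{t,t_1}(7M)=7\eta$. Since $u$ is non-decreasing in time, $u(x,s)-P(x)-\Phi_{t,s}(7M)$ is non-negative on the parabolic boundary of $E\times[t,t_1]$. It is therefore non-negative at $(0,t_1)$. Hence
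\[
u(0,t_0)\ge u(0,t_1)\ge u(0,t)-2\mathcal J+7\eta,
\]
which contradicts \eqref{slow}.
\end{proof}

\section{Regularity of the solutions to the HJB inequality \eqref{hjb}}\label{S3}

The next lemma makes blow-up limits convex. Its proof uses Bernstein's method, as in \cite{Ko}, and is given in Subsection \ref{A1}.

\begin{lema}\label{semi}
Let $v$ be a solution of \eqref{hjb} in $\mathcal Q_R$ in the sense {\rm(a)}. There is a function $w$ with $|w-v|\le KR^2$ and with the following properties in $\mathcal Q_{R/2}$. Its modulus of continuity depends only on $d,\theta,R$ and a bound for $\|v\|_\infty$. For some $C=C(d,\theta)$, the function
\[
w+CR^{-2}\|v\|_{L^\infty(\mathcal Q_R)}\,(|x|^2+t)
\]
is convex in $x$ and non-decreasing in $t$.
\end{lema}

\begin{proof}[Proof of Theorem \ref{main}. Case {\rm(a)}]
Write $\alpha=\alpha_d$. Let $\omega(u,r)=\min_l\|u-l\|_{L^\infty(\mathcal Q_r)}$, where $l$ ranges over affine functions of $x$. The class (H1) is invariant under translations, parabolic dilations and multiplication of solutions by positive constants. By Campanato's characterization of $C^{1,\alpha}$, it is enough to show that
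\begin{equation}\label{camp}
\omega(u,r)\le C(d,\theta)\,r^{1+\alpha}\quad\text{for }0<r\le1,\qquad\text{whenever }\|u\|_\infty+K\le1 .
\end{equation}

Suppose that this fails. Then there are such solutions $u_j$, with operators $F_j$, and radii $\rho_j$ such that $\omega(u_j,\rho_j)\ge j\rho_j^{1+\alpha}$. Let $r_j$ maximize $r^{-1-\alpha}\omega(u_j,r)$ on $[\rho_j,1]$. Put $\omega_j=\omega(u_j,r_j)$, and let $l_j$ attain this minimum. Since $jr_j^{1+\alpha}\le\omega_j\le1$, we have $r_j\to0$. Define
\[
v_j(x,t)=\frac{u_j(r_jx,r_j^2t)-l_j(r_jx)}{\omega_j},\qquad
\widetilde F_j(M,t)=\frac{r_j^2}{\omega_j}F_j\Big(\frac{\omega_j}{r_j^2}M,r_j^2t\Big).
\]
The operators $\widetilde F_j$ satisfy (H1), and $v_j$ solves \eqref{hjb} for $\widetilde F_j$ with $K_j=r_j^2/\omega_j\to0$. Moreover,
\[
\omega(v_j,1)=\|v_j\|_{L^\infty(\mathcal Q_1)}=1,\qquad\omega(v_j,R)\le R^{1+\alpha}\quad\text{for }1\le R\le1/r_j .
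\]
The optimal affine functions at radii $R$ and $2R$ differ by at most $CR^{1+\alpha}$ on $B_R$. Summing over dyadic radii gives
\[
\|v_j\|_{L^\infty(\mathcal Q_R)}\le CR^{1+\alpha}\qquad\text{for }1\le R\le1/(2r_j).
\]

By Lemma \ref{semi}, a subsequence converges locally uniformly on $\R^d\times(-\infty,0]$ to a continuous function $v$. For each $R\ge1$, the function $v+CR^{\alpha-1}(|x|^2+t)$ is convex in $x$ and non-decreasing in $t$ on $\mathcal Q_{R/2}$. Letting $R\to\infty$ shows that $v$ itself has both properties.

The functions $\Phi_j(M,t)=\int_0^t\widetilde F_j(M,s)\der s$ are locally Lipschitz, uniformly in $j$. A further subsequence converges locally uniformly to a function $\Phi$ that satisfies \eqref{Phi}.

Let $P$ be a polynomial of degree at most two. Apply comparison on each interval of continuity of $\widetilde F_j$ in turn. It shows that $v_j-P-\Phi_j(D^2P,t)-K_jt$ attains its maximum over a cylinder on the parabolic boundary. The same holds for the minimum, with $+K_jt$ in place of $-K_jt$. Thus $v$ is a $\Phi$-solution.

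By Proposition \ref{liou}, $v$ is affine. This contradicts $\omega(v,1)=1$ and proves \eqref{camp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}. Case {\rm(b)}]
Mollify $F$ in $(M,t)$ and subtract the value at $M=0$. This gives smooth operators $F_j$ that satisfy (H1) and converge to $F(\cdot,t)$ for almost every $t$. Choose smooth functions $\psi_j$ with $|\psi_j|\le K$ that converge to $u_t-F(D^2u,t)$ in $L^{d+1}$.

By (F2), solve $\partial_tu_j-F_j(D^2u_j,t)=\psi_j$ with boundary data $u$. Then $u-u_j$ solves a linear uniformly parabolic equation with right-hand side $u_t-F_j(D^2u,t)-\psi_j$. This tends to zero in $L^{d+1}$ by dominated convergence. By (F3), $u_j\to u$ uniformly. Case (a) applies to $u_j$, and \eqref{est} passes to the limit.
\end{proof}

\section{Postponement of the controls and proof of Theorem \ref{control}}\label{S4}

Never pushing or switching, and always choosing an action with $k=0$, shows that $0\le V\le\overline V:=\Lambda(1+T)$. A push and a switch can be made at the initial time, so
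\begin{equation}\label{jump}
V_{\ell,\iota}(s,y)\le V_{\ell',\iota}(s,y')+g|y-y'|+\vartheta_{\ell,\ell'} .
\end{equation}

Fix $(\ell,\iota)$. For controls $\pi$ adapted to the increments of $W$, set
\[
Y_s=x+\int_t^s\sigma(r,\pi_r,\iota)\der W_r,\qquad
S_{t,s}\phi(x)=\inf_\pi\E\Big[\int_t^sk(r,\pi_r,\iota)\der r+\phi(Y_s)\Big].
\]

\begin{lema}\label{post}
Let $K=\Lambda(1+\overline V)$. For $t<s\le T$,
\[
\big|V_{\ell,\iota}(t,\cdot)-S_{t,s}[V_{\ell,\iota}(s,\cdot)]\big|\le K(s-t).
\]
\end{lema}

\begin{proof}
We use the dynamic programming principle at the deterministic time $s$. It states that $V_{\ell,\iota}(t,x)$ is the infimum of the expectation of the costs paid on $[t,s]$ plus $V_{J_s,I_s}(s,X_s)$. The usual proof (see \cite{FS}) applies, because the cost of a fixed control is Lipschitz in $x$, uniformly in the control. Write $\phi=V_{\ell,\iota}(s,\cdot)$.

For the upper bound, do not push or switch on $[t,s]$. Follow a given $\pi$ until the clock first rings, and then use an action with $k=0$. The clock rings with probability at most $\Lambda(s-t)$. Since $k,\phi\ge0$ and $h\le\Lambda$, we get $V_{\ell,\iota}(t,x)\le S_{t,s}\phi(x)+K(s-t)$.

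For the lower bound, take any control and keep only the event that the clock does not ring on $[t,s]$. Conditionally on this event, $W$ is a Brownian motion, $\pi$ is adapted to its increments, and $I=\iota$. By \eqref{jump} and the triangle inequalities,
\[
g\zeta_s+\sum_{t\le r\le s}\vartheta_{J_{r-},J_r}+V_{J_s,\iota}(s,X_s)\ge\phi(Y_s).
\]
All costs are non-negative, so $V_{\ell,\iota}(t,x)\ge e^{-\Lambda(s-t)}S_{t,s}\phi(x)$. It remains to use $S_{t,s}\phi\le\overline V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{control}]
First let $\sigma$ and $k$ be step functions of time. For Lipschitz $\phi$, (H2) gives $|S_{t,s}\phi-\phi|\le C\,\mathrm{Lip}(\phi)\sqrt{s-t}$. Hence $V_{\ell,\iota}$ is continuous, by \eqref{jump} and Lemma \ref{post}.

Let $\phi(t,x)$ be smooth and bounded with bounded derivatives, and let $t$ not be a jump time of the coefficients. It\^o's formula gives
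\[
\lim_{s\downarrow t}\frac{S_{t,s}[\phi(s,\cdot)]-\phi(t,\cdot)}{s-t}
=\phi_t+\min_\pi\big\{\tr[a(t,\pi,\iota)D^2\phi]+k(t,\pi,\iota)\big\}.
\]
Since $S_{t,s}$ is monotone, Lemma \ref{post} shows that $-V_{\ell,\iota}(T-t,x)$ solves \eqref{hjb} in the sense (a). The operator is \eqref{Fcontrol}, which satisfies (H1).

Apply Theorem \ref{main} on cylinders of radius $r=\sqrt{T-t}$. It bounds $|DV_{\ell,\iota}(t,\cdot)|$ by $Cr^{-1}$, and it bounds the $C^{\alpha_d}$ seminorm of the gradient on every ball of radius $r/2$ by $Cr^{-1-\alpha_d}$. These two bounds give the assertion.

In general, approximate $\sigma$ in $L^2(0,T)$ and $k$ in $L^1(0,T)$ by step functions that satisfy (H2). For a fixed control, the chain $I$ is unchanged. By (H3) and It\^o's isometry, the change in the cost tends to zero, uniformly in the control and in $(t,x)$. So the value functions converge uniformly, and the estimate passes to the limit.
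\end{proof}

\section{An upper bound for the exponent and proof of Proposition \ref{upper}}\label{S5}

We construct a solution that reproduces one polynomial at smaller and smaller anisotropic scales. Fix an integer $N\ge2d+4$. Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\|\phi\|_N=\sup\langle z\rangle^{-N}|\phi(z)|$. Let
\[
H(z)=\sum_{i=2}^dz_i\,z_1^{n_i},\qquad n_2=2,\qquad n_i=i+1\quad\text{for }i\ge3 .
\]
Let $\mathcal A$ be the set of multi-indices $\gamma$ with $3\le|\gamma|\le N-1$ and $|\gamma|-\gamma_2\le1$. The corresponding monomials have degree at most one in the variables other than $z_2$. Put $\mathcal T\phi=(\partial^\gamma\phi(0)/\gamma!)_{\gamma\in\mathcal A}$.

These Taylor coefficients can be prescribed by a choice of the operator, as the next lemma states. Its proof is in Subsection \ref{A2}.

\begin{lema}\label{jets}
There are $\rho,c_1,C_1>0$ with the following property. Let $\phi$ be continuous with $\|\phi-H\|_N\le\rho$, and let $\mathbf a\in\R^{\mathcal A}$ satisfy $\max_\gamma|\mathbf a_\gamma|\le c_1$. Then there is an operator $F$ on the time interval $[0,1]$, piecewise constant in time and satisfying {\rm(H1)} with $\theta=1/2$, such that the solution of
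\[
U_s=F(D^2U,s),\qquad U(\cdot,0)=\phi,
\]
is smooth in $z$ at time $1$ and satisfies
\[
\mathcal TU(\cdot,1)=\mathbf a,\qquad\|D^iU(\cdot,1)\|_N\le C_1\quad\text{for }0\le i\le N .
\]
\end{lema}

\begin{proof}[Proof of Proposition \ref{upper}]
Decrease $\rho$ so that every $\phi$ with $\|\phi-H\|_N\le\rho$ is at distance at least some $c_2>0$, in $L^\infty(B_1)$, from the polynomials of degree at most two.

\medskip\noindent\emph{Step 1. One renormalization.}
For small $\delta>0$, put $\varepsilon=\delta^{N-d-2}$ and $A=c_1\delta^{N-1}$. Define a linear map $L$ by $Le_1=\delta e_2$ and $Le_i=\varepsilon e_{i+1}$ for $2\le i\le d$, with indices taken modulo $d$. Then
\[
AH(L^{-1}z)=\sum_{i=2}^dc_1\delta^{d+1-n_i}z_{i+1}\,z_2^{n_i}.
\]
All these monomials correspond to indices in $\mathcal A$, and their coefficients are at most $c_1$.

Apply Lemma \ref{jets} with $\mathbf a=\mathcal T(AH\circ L^{-1})$. Let $P$ be the second order Taylor polynomial of $U(\cdot,1)$ at the origin. Then
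\[
U(z,1)=P(z)+AH(L^{-1}z)+\sum_{\substack{3\le|\gamma|\le N-1\\ \gamma\notin\mathcal A}}c_\gamma z^\gamma+\mathcal R(z),
\]
where $|c_\gamma|\le C$ and $|\mathcal R(z)|\le C|z|^N$ on $\R^d$. The constant $C$ does not depend on $\phi$ or $\delta$.

Each monomial in the sum satisfies $|(Lz)^\gamma|\le\varepsilon^2\langle z\rangle^N$, and $\varepsilon^2\le\delta^N$. Also $|Lz|\le\delta|z|$. Therefore the function
\[
\phi'=A^{-1}\big(U(\cdot,1)-P\big)\circ L
\]
satisfies $\|\phi'-H\|_N\le C\delta^N/A=C\delta/c_1$. This is at most $\rho$ when $\delta$ is small.

\medskip\noindent\emph{Step 2. Iteration.}
Start from $\phi_0=H$. Step 1 produces $F_j$, $U_j$, $P_j$ and $\phi_{j+1}=\phi_j'$ for all $j\ge0$. We have $L^d=r\,\mathrm{Id}$ with $r=\delta\varepsilon^{d-1}$, and every power of $L$ has condition number at most $\delta/\varepsilon$.

Put $s_j=\|L^j\|^2$ and $t_j=\sum_{i<j}s_i$. Then $t_1=1$, and the sequence $t_j$ is bounded. For $t\in[t_j,t_{j+1}]$ define
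\[
\hat u(x,t)=\hat P_j(x)+A^jU_j\Big(L^{-j}x,\frac{t-t_j}{s_j}\Big),\qquad\hat P_j=\sum_{i<j}A^iP_i\circ L^{-i}.
\]
The function $\hat u$ is continuous. It solves $\hat u_t=\hat F(D^2\hat u,t)$, where for $t\in[t_j,t_{j+1})$
\[
\hat F(M,t)=\frac{A^j}{s_j}F_j\Big(A^{-j}(L^j)^{\mathsf T}(M-D^2\hat P_j)L^j,\frac{t-t_j}{s_j}\Big).
\]

The operator $F=\hat F-\hat F(0,\cdot)$ satisfies (H1) with $\theta=\varepsilon^2/(2\delta^2)$, for all $j$ at once. The function $u=\hat u-\int_0^t\hat F(0,s)\der s$ solves $u_t=F(D^2u,t)$ with initial value $H$. By comparison, $|u|\le Ce^{Ct}\langle x\rangle^N$, where $C$ does not depend on $j$.

\medskip\noindent\emph{Step 3. The exponent.}
At time $t_{jd}$, the function $u$ equals $A^{jd}\phi_{jd}(x/r^j)$ plus a polynomial of degree at most two. Its distance from the affine functions on $B_{r^j}$ is thus at least $c_2A^{jd}$. Hence, for some $c>0$,
\[
\|u(\cdot,t_{jd})\|_{C^{1,\alpha}(B_{1/2})}\ge c\,\big(A^d/r^{1+\alpha}\big)^j .
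\]
Finally,
\[
\lim_{\delta\to0}\frac{\log A^d}{\log r}=\frac{d(N-1)}{1+(d-1)(N-d-2)},
\]
and the right-hand side tends to $d/(d-1)<1+\alpha$ as $N\to\infty$. Choose $N$ large and then $\delta$ small, so that $A^d>r^{1+\alpha}$. The functions $u(x,t_{jd}+t)$, $j\geq1$, divided by a common bound on $\mathcal Q_1$, have the required properties.
\end{proof}

\appendix

\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma \ref{semi}}\label{A1}

By scaling, we may take $R=1$ and $\|v\|_\infty\le1$. Mollify $F$ as in Section \ref{S3}, and let $w_j$ solve $\partial_tw_j=F_j(D^2w_j,t)$ with boundary data $v$. By (F2), a subsequence converges uniformly to a function $w$ with the stated modulus of continuity. By (F1), $w$ solves $w_t=F(D^2w,t)$ on each interval of continuity of $F$. Comparison on these intervals in turn gives $|w-v|\le K$.

It remains to show that $D^2w_j\ge-C\,\mathrm{Id}$ in $\mathcal Q_{1/2}$. The equation then gives $\partial_tw_j\ge-Cd/\theta$.

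Drop the index $j$, and let $\mathcal L=\partial_t-\tr[\tilde aD^2]$ with $\tilde a=D_MF(D^2w,t)$. For a unit vector $e$, convexity and $F(0,t)=0$ give
\[
\mathcal Lw\le0,\qquad\mathcal Lw_e=0,\qquad\mathcal Lw_{ee}\ge0 .
\]
Consider the pairs $(y,z)=(|w_e|,\,w+1)$ and $(y,z)=((w_{ee})^-,\,w_e)$. Since $|w|\le1$, both satisfy $\mathcal Ly\le0$ and $\mathcal L(z^2)\le-2\theta y^2$ on the set $\{y>0\}$.

Let $\varpi$ be a cut-off function that vanishes near the parabolic boundary of a smaller cylinder. On $\{y>0\}$,
\[
\mathcal L(\varpi^2y^2)\le y^2\mathcal L(\varpi^2)-2\varpi^2\langle\tilde aDy,Dy\rangle-8\varpi y\langle\tilde aD\varpi,Dy\rangle\le Cy^2 .
\]
Hence $Z=\varpi^2y^2+(C/\theta)z^2$ satisfies $\mathcal LZ<0$ there. So $Z$ attains its maximum over the closed cylinder at a point where $\varpi y=0$. It follows that $\varpi^2y^2\le(C/\theta)\sup z^2$.

The first pair bounds $|w_e|$ in $\mathcal Q_{3/4}$. The second pair then bounds $(w_{ee})^-$ in $\mathcal Q_{1/2}$. \qed

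\subsection{Proof of Lemma \ref{jets}}\label{A2}

Let $\mathcal C$ be the cone of smooth convex functions $G$ on $\R^2$ that vanish at the origin and have bounded first and second derivatives. For $M\in\mathcal S(d)$, write $G[M]=G(M_{12},M_{11})$. We have
\[
\partial_{12}H=2z_1,\qquad\partial_{11}H=\sum_{i=2}^db_i(z_1)z_i,\qquad b_i(z_1)=n_i(n_i-1)z_1^{n_i-2}.
\]
In particular, $b_2=2$.

\medskip\noindent\emph{Step 1. The vectors $\mathcal Te^{\Delta}G[D^2H]$, $G\in\mathcal C$, fill $\R^{\mathcal A}$.}
They form a convex cone. If it is not the whole space, it lies in a half-space. Then there are numbers $c_\gamma$, not all zero, such that
\[
\int G[D^2H]\,\varrho\der z\ge0\quad\text{for all }G\in\mathcal C,\qquad\text{where }\varrho=\sum_{\gamma\in\mathcal A}c_\gamma(-\partial)^\gamma\Gamma
\]
and $\Gamma$ is the heat kernel at time $1$. Note that $\int\varrho=0$.

Let $\chi\in C_c^\infty(\R^2)$. For a large constant $C$ and all large $R$, the functions
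\[
2CR\big(\sqrt{R^2+|y|^2}-R\big)\pm\big(\chi(y)-\chi(0)\big)
\]
belong to $\mathcal C$. By dominated convergence, the inequality extends to $G=C|y|^2\pm\chi$.

The polynomial $(\partial_{12}H)^2+(\partial_{11}H)^2$ equals $4z_2^2$ plus terms of degree at most one in $z_2$. Every $\gamma\in\mathcal A$ has $\gamma_2\ge2$ and $|\gamma|\ge3$, so $\partial^\gamma$ annihilates this polynomial. Therefore $\int\chi[D^2H]\varrho\der z=0$ for all $\chi$.

Thus the image of the signed measure $\varrho\der z$ under $(\partial_{12}H,\partial_{11}H)$ is zero. It follows that, for all real $z_1$ and $\omega$,
\[
\int_{\R^{d-1}}\exp\Big(\mathrm i\omega\sum_{i\ge2}b_i(z_1)z_i\Big)\varrho(z)\der z_2\cdots\der z_d=0 .
\]
Write $\sum c_\gamma z^\gamma=R_2(z_2)+\sum_{i\ne2}z_iR_i(z_2)$, with polynomials $R_i$. Integrate by parts, use $-\partial_1\Gamma=z_1\Gamma/2$, and cancel the Gaussian factor. This gives
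\[
R_2(2\mathrm i\omega)+\frac{z_1}2R_1(2\mathrm i\omega)+\mathrm i\omega\sum_{i\ge3}b_i(z_1)R_i(2\mathrm i\omega)=0 .
\]
The monomials $1,z_1,b_3,\dots,b_d$ have the distinct degrees $0,1,\dots,d-1$. Hence every $R_i$ vanishes, which is a contradiction.

\medskip\noindent\emph{Step 2. Perturbation of the heat equation.}
Let $H_s=e^{s\Delta}H$. Its monomials have degree at most one in $z_2$, so $\mathcal TH_s=0$. For $0<\tau\le1/2$ put
\[
\mathbf v_\tau(G)=\frac1\tau\,\mathcal T\int_0^\tau e^{(1-s)\Delta}G[D^2H_s]\der s .
\]
As $\tau\to0$, this converges to the vector of Step 1. We can therefore fix $\tau$ and $G_0,\dots,G_{|\mathcal A|}\in\mathcal C$ such that the points $\mathbf v_\tau(G_i)$ are the vertices of a simplex $\mathcal K$ that contains a closed ball $\overline B_{2r_0}$ centred at the origin. For $\mathbf v\in\mathcal K$, let $G_{\mathbf v}$ be the corresponding convex combination of the $G_i$, so that $\mathbf v_\tau(G_{\mathbf v})=\mathbf v$.

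For small $\lambda>0$ define
\[
F_{\mathbf v}(M,s)=\tr M+\lambda\mathbf 1_{\{s<\tau\}}G_{\mathbf v}[M].
\]
This operator satisfies (H1) with $\theta=1/2$. Take $\rho=\lambda^2$, and let $U_{\mathbf v}$ be the solution with initial value $\phi$.

For $s\le\tau$ set $w(s)=\int_0^se^{(s-s')\Delta}G_{\mathbf v}[D^2H_{s'}]\der s'$. Since $H$ has degree $d+2$, we have $|D^2w|\le C\langle z\rangle^{2d-2}$. So $H_s+\lambda w$ solves the equation up to an error of at most $C\lambda^2\langle z\rangle^N$. Comparison with the barriers $H_s+\lambda w\pm C\lambda^2e^{Cs}\langle z\rangle^N$ gives
\[
\|U_{\mathbf v}(\cdot,\tau)-H_\tau-\lambda w(\tau)\|_N\le C\lambda^2 .
\]
On $[\tau,1]$ the equation is the heat equation. This yields the stated bounds on the derivatives, and also
\[
|\Psi(\mathbf v)-\mathbf v|\le C\lambda,\qquad\text{where }\Psi(\mathbf v)=\frac{\mathcal TU_{\mathbf v}(\cdot,1)}{\lambda\tau}.
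\]
The constant $C$ does not depend on $\lambda$, $\phi$ or $\mathbf v$. The map $\Psi$ is continuous, by (F1) and dominated convergence.

Fix $\lambda$ with $C\lambda\le r_0$. If $|\mathbf a|\le\lambda\tau r_0$, the map $\mathbf v\mapsto\mathbf a/(\lambda\tau)+\mathbf v-\Psi(\mathbf v)$ sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\mathcal TU_{\mathbf v}(\cdot,1)=\mathbf a$. \qed

\end{document}
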